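\documentclass{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=1.2in]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\sgn}{sgn}

\title{A Direct Approach to Influence Functions\\ in Semiparametric Interpretable Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A prediction model can be made partly interpretable by writing it as a parametric term plus an unrestricted function of a low dimensional index. The main theorem of Sani, Lee, Nabi and Shpitser gives the orthogonal complement of the nuisance tangent space of this model. We prove their theorem without computing any tangent space. An element of the complement is tested against just two one-dimensional submodels, and each test says that a nonnegative quantity has mean zero. The first submodel is built from the sign of the residual, which removes both the usual decomposition of scores and the approximation by bounded scores. The proof needs no smoothness of the error density. Beyond a finite and positive conditional variance it uses one moment condition, which is implicit in the original argument and which we show to be necessary.
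\end{abstract}

\section{Introduction}
\label{sec:intro}

Parametric regressions are easy to interpret, and nonparametric ones often predict better. Sani et al.\ \cite{sani} combine the two by adding an unknown function of a few linear combinations of the remaining features to a parametric model. Their estimators all come from one result, their Theorem 1, which describes the orthogonal complement $\Lambda^\perp$ of the nuisance tangent space $\Lambda$. Related estimating functions were obtained earlier for partially linear models \cite{mcw}, sufficient dimension reduction \cite{mz12}, and partially linear single-index models \cite{mz13}.

Two routes to such a formula are in use. The first factors the likelihood and finds a space of scores for each nuisance component. The proof in \cite{sani} has three such spaces. Two of them, and the complement of their sum, are imported from the theory of the restricted moment model \cite[Theorems 4.6--4.8]{tsiatis}. The third requires differentiating the error density, and its complement requires an integration by parts.

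The second route differentiates the restriction on the conditional mean, and then shows that every direction satisfying the resulting constraint is tangent to the model. Luo et al.\ \cite{luo} do this for dimension reduction. The closest recent treatment is that of the partially linear model by Chen et al.\ \cite{ckb}. They construct submodels for the bounded solutions of the constraint (Proposition 6), prove that these solutions are dense (Lemma 10), identify $\Lambda$ (Corollary 2), and pass to complements (Proposition 9). The formula can also be read off from a theorem of Li \cite[Theorem 2]{li} on general mean restrictions, in which case the tangent space calculation lies inside the proof of that theorem.

In this paper we keep the first step of the second route, the derivative of the conditional mean, and replace the rest by two explicit tests. Given $\phi\in\Lambda^\perp$, we write down a function $A$ of the features. With $\epsilon$ the residual and $U$ the index, one submodel gives $\E|\phi-A\epsilon|=0$, and another gives $\E[A\mid U]=0$. Only conditioning, the Cauchy--Schwarz inequality and dominated convergence are used.

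Section \ref{sec:tradeoff} explains the idea behind the first test, and Section \ref{sec:semi} fixes definitions. Section \ref{sec:model} states the results and Section \ref{sec:conc} concludes. All proofs are given in full in the Supplement.

\section{The Tradeoff Between Orthogonality And Boundedness}
\label{sec:tradeoff}

Let $(Y,X)$ have density $p_0$, and put $\epsilon=Y-\E[Y\mid X]$. For a function $s$ of mean zero, the perturbation $(1+ts)p_0$ is a density for small $t$ if $s$ is bounded. It leaves the regression unchanged if $\E[\epsilon s\mid X]=0$. A bounded function $f$ can be corrected to satisfy this constraint in either of two ways:
\begin{align*}
f-\epsilon\,\frac{\E[f\epsilon\mid X]}{\E[\epsilon^2\mid X]}
\qquad\text{or}\qquad
f-\sgn(\epsilon)\,\frac{\E[f\epsilon\mid X]}{\E[\,|\epsilon|\mid X]}.
\end{align*}
The first is the orthogonal projection. It is unbounded in general, so it has to be truncated, corrected again, and passed to a limit. The second is not an orthogonal projection, but it is bounded by $2\sup|f|$ whatever the error distribution. It can therefore be used as it stands.

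Linear perturbations and moment corrections are standard tools \cite{bickel,tsiatis,vdv}. So is the underlying algebra, by which a linear functional vanishing on the kernel of another is a multiple of it. Our observation is that correcting along $\sgn(\epsilon)$ lets this algebra run entirely among bounded scores, so that one submodel does the work of the restricted moment theory.

\section{Regular Submodels and Nuisance Tangent Spaces}
\label{sec:semi}

Expectations without a subscript are taken under $p_0$. Conditional expectations are integrals against conditional distributions, and are defined whenever the conditional absolute moment is finite. Throughout,
\[
0<\sigma^2(X)\equiv\E[\epsilon^2\mid X]<\infty\quad\text{almost surely.}
\]
Positivity is automatic for the continuously distributed errors of \cite{sani}, and finiteness is part of the restricted moment theory invoked there.

A submodel $\{p_t\}$ through $p_0$, with densities relative to some measure $\mu$, is \emph{regular with score} $s\in L^2(p_0)$ if, as $t\to0$,
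\begin{align}
\frac{\sqrt{p_t}-\sqrt{p_0}}{t}&\to\tfrac12 s\sqrt{p_0} &&\text{in } L^2(\mu), \label{eq:qmd}\\
\frac{\E_t[Y\mid X]-\E[Y\mid X]}{t}&\to\E[\epsilon s\mid X] &&\text{in $p_0$-probability.} \label{eq:diff}
\end{align}
Condition \eqref{eq:qmd} is differentiability in quadratic mean \cite{vdv}. Condition \eqref{eq:diff} is the usual convention that the conditional mean may be differentiated under the integral sign, on which the calculations in \cite{sani,tsiatis} also rest. The Supplement shows that it can be replaced by a bound on second moments.

A \emph{nuisance submodel} keeps the target parameter $\beta$ fixed. The nuisance tangent space $\Lambda$ is the closed linear span of the functions $cs$, where $c\in\mathbb{R}^{|\beta|}$ and $s$ is the score of a regular nuisance submodel. Its complement is taken in the Hilbert space ${\cal H}$ of square integrable $|\beta|$-dimensional functions of mean zero. Thus $\phi\in{\cal H}$ lies in $\Lambda^\perp$ exactly when each coordinate of $\phi$ is orthogonal to every such score. As in \cite{sani}, the elements of $\Lambda^\perp$ are called influence functions without regard to normalization.

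\section{The Interpretable Model}
\label{sec:model}

Write $X=(X_{\text{int}},X_{\text{uint}})$, $\beta=(\psi,\gamma)$ and $U=X_{\text{uint}}^T\gamma$, where $\gamma$ is a $p\times d$ matrix. The model ${\cal M}_{\text{int}}$ of \cite{sani} is
\[
Y=h(X_{\text{int}};\psi)+r(U)+\epsilon,\qquad \E[\epsilon\mid X]=0,
\]
with $h$ known and $r$ unrestricted. The further requirement $\E[Y\mid X]=\E[Y\mid X_{\text{int}},U]$ listed there follows by conditioning. Along a nuisance submodel $h$ and $U$ are fixed, while $r$ becomes some $r_t$. Condition \eqref{eq:diff} therefore reads
\begin{align}
\E[\epsilon s\mid X]=\lim_{t\to0}\frac{r_t(U)-r(U)}{t}\equiv\dot r(U). \label{eq:rdot}
\end{align}
Finally, put $J(U)=\E[\sigma^{-2}(X)\mid U]$.

\begin{theorem}[Theorem 1 of \cite{sani}]
\label{thm:main}
If $J(U)<\infty$ almost surely, then in ${\cal M}_{\text{int}}$,
\begin{align*}
\Lambda^\perp=\Big\{\big(A(X)-\E[A(X)\mid U]\big)\times\big(Y-h(X_{\text{int}};\psi)-r(U)\big)\Big\},
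\end{align*}
where $A$ ranges over all $|\beta|$-dimensional functions for which the product is defined and square integrable.
\end{theorem}

The proof needs one submodel that moves $r$. In \cite{sani} the shifts $Y\mapsto Y+t\,m(U)$ are taken to be regular, and under that assumption a shift will do. The next lemma is needed only to go beyond that setting, and to show that the condition on $J$ costs nothing.

\begin{lemma}
\label{lem:move}
(a) If $|m|\le1$ and $\E[m(U)^2J(U)]<\infty$, then some regular nuisance submodel has $r_t=r+tm$.

(b) Every regular nuisance submodel has $\E[\dot r(U)^2J(U)]<\infty$. If $J(U)=\infty$ with positive probability, then $\Lambda^\perp$ is strictly larger than the set in Theorem \ref{thm:main}.
\end{lemma}

By part (b), regularity of the single shift $Y\mapsto Y+t$ already forces $J<\infty$. So Theorem \ref{thm:main} covers the setting of \cite{sani}, and its hypothesis cannot be weakened. Both cases occur in the simulations of that paper. Model (IV) has $\sigma=|U_1|$, which is not bounded away from zero but gives $J<\infty$. Model (II) has $\sigma=|U_1||X_{\text{int},1}|$, which gives $J=\infty$ when $X_{\text{int},1}$ is normal and independent of $U$. There the displayed functions still belong to $\Lambda^\perp$, but do not exhaust it.

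The same proof handles a known link function $g$, differentiable with $g'$ nowhere zero. Let ${\cal M}_{g,\text{int}}$ be the model $\E[Y\mid X]=g(\eta)$, where $\eta=h(X_{\text{int}};\psi)+r(U)$. Here we keep the assumption, implicit in \cite{sani}, that $r$ can be moved regularly.

\begin{theorem}[Theorem 2 of \cite{sani}]
\label{thm:link}
Suppose that for each bounded $m$, some regular nuisance submodel of ${\cal M}_{g,\text{int}}$ has $r_t=r+tm$. Then, with the same convention on $A$,
\begin{align*}
\Lambda^\perp=\Big\{\big(A(X)-\E[A(X)\mid U]\big)\times\frac{Y-g(\eta)}{g'(\eta)}\Big\}.
\end{align*}
\end{theorem}

\section{Conclusion}
\label{sec:conc}

We derived the influence functions of the interpretable model by testing a candidate against two submodels. One holds the regression fixed and shows that the candidate is a multiple of the residual. The other moves $r$ and shows that the multiplier is centered given the index. The first test does not use the form of the regression, so it applies to any model that restricts only the conditional mean of a scalar outcome.

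\section{Supplement}

\subsection{Proofs For Section \ref{sec:model}}

By Section \ref{sec:semi} we may work one coordinate at a time, so $\phi$ and $A$ are scalar below.

\subsubsection{Proof of Theorem \ref{thm:main}}

Let $s$ be the score of a regular nuisance submodel, and let $a(X)\epsilon$ be square integrable. Then $a\epsilon s$ is integrable. By \eqref{eq:rdot} its conditional mean given $X$ is $a\,\dot r(U)$, so
\begin{align}
\E[a\epsilon s]=\E[a\,\dot r(U)]. \label{eq:key}
\end{align}
For $a=A-\E[A\mid U]$ the right side vanishes on conditioning on $U$. Since also $\E[a\epsilon]=0$, every function in the displayed set lies in $\Lambda^\perp$. Conversely, let $\phi\in\Lambda^\perp$.

\paragraph{First test.} Define in turn
\begin{align*}
w=\frac{\sgn(\epsilon)}{\E[\,|\epsilon|\mid X]},\qquad
A=\E[\phi w\mid X],\qquad
f=\sgn(\phi-A\epsilon),\qquad
s=f-w\,\E[f\epsilon\mid X].
\end{align*}
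The triangle inequality gives $\E|A\epsilon|\le\E|\phi|$ and $|s|\le2$. Since $\E[w\epsilon\mid X]=1$, we have $\E[\epsilon s\mid X]=0$. Hence, for $|t|<1/4$, the densities $p_t=\{1+t(s-\E[s])\}p_0$ satisfy $\E_t[\epsilon\mid X]=0$. They form a regular nuisance submodel with score $s-\E[s]$: condition \eqref{eq:qmd} holds by bounded convergence, and both sides of \eqref{eq:diff} are zero. As $\E[\phi]=0$,
\begin{align*}
0=\E[\phi s]=\E[\phi f]-\E\big[A\,\E[f\epsilon\mid X]\big]=\E[f(\phi-A\epsilon)]=\E|\phi-A\epsilon|.
\end{align*}
Thus $\phi=A\epsilon$.

\paragraph{Second test.} By Cauchy--Schwarz, $\E[\,|A|\mid U]^2\le\E[\phi^2\mid U]\,J<\infty$. Put
\[
m(U)=\frac{\sgn\E[A\mid U]}{1+J},
\]
so that $|m|\le1$ and $m^2J\le1$. Take a regular nuisance submodel with $r_t=r+tm$, namely the shift if it is regular, and otherwise the one in Lemma \ref{lem:move}(a). Its score is orthogonal to $\phi=A\epsilon$, so \eqref{eq:key} gives
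\begin{align*}
0=\E[A\,m(U)]=\E\left[\frac{\big|\E[A\mid U]\big|}{1+J}\right].
\end{align*}
Thus $\E[A\mid U]=0$, and $\phi=(A-\E[A\mid U])\,\epsilon$. \qed

\subsubsection{Proof of Theorem \ref{thm:link}}

The link has a differentiable inverse, and $r_t(U)-r(U)=g^{-1}(\E_t[Y\mid X])-g^{-1}(\E[Y\mid X])$. By \eqref{eq:diff} and the chain rule, \eqref{eq:rdot} holds with $\epsilon/g'(\eta)$ in place of $\epsilon$. With this replacement, identity \eqref{eq:key}, the first inclusion and the first test are unchanged. For the second test, \eqref{eq:key} with $\dot r=1$ shows that $A$ is integrable, and with $\dot r=\sgn\E[A\mid U]$ it gives $\E\big|\E[A\mid U]\big|=0$. \qed

\subsubsection{Proof of Lemma \ref{lem:move}}

(a) We reweight $p_0$ to move the mean to first order, and cancel the remaining error with a small mass placed far away. The latter device goes back to Bahadur and Savage \cite{bs}.

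Let $s=m\epsilon/\sigma^2$, so that $\E[s]=0$, $\E[s^2]=\E[m^2J]<\infty$ and $\E[\epsilon s\mid X]=m$. Put $q_t=1+\tanh(ts)\in(0,2)$. Since $|\sqrt{q_t}-1|\le|q_t-1|\le|ts|$, dominated convergence gives $(\sqrt{q_t}-1)/t\to s/2$ in $L^2(p_0)$. It also gives, almost surely,
\begin{align*}
e_t(X)\equiv\frac{\E[q_t(\epsilon-tm)\mid X]}{t}
=\E\Big[\epsilon\,\frac{q_t-1}{t}\,\Big|\,X\Big]-m\,\E[q_t\mid X]\;\to\;m-m=0.
\end{align*}
Moreover $|e_t|\le3$, so $\E|e_t|\to0$.

For $t\ne0$, weight the conditional law of $\epsilon$ given $X$ by $q_t$, and add to it $t^2|e_t|$ times the normal law with mean $tm-\sgn(e_t)/t$ and variance one. The integral of $\epsilon-tm$ against the result is $te_t-te_t=0$. Integrate over the law of $X$ and normalize to obtain $p_t$. Then $\E_t[\epsilon\mid X]=tm$, so $r_t=r+tm$ and \eqref{eq:diff} holds.

The added mass is $t^2\E|e_t|=o(t^2)$. As $(\sqrt{u+v}-\sqrt u)^2\le v$, the square root of the unnormalized density is $(1+ts/2)\sqrt{p_0}+o(t)$ in $L^2(\mu)$. Its norm is $1+o(t)$ because $\E[s]=0$. This gives \eqref{eq:qmd}.

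(b) By \eqref{eq:rdot} and Cauchy--Schwarz, $\dot r^2/\sigma^2\le\E[s^2\mid X]$. Hence $\E[\dot r^2J]\le\E[s^2]<\infty$, and every $\dot r$ vanishes on $D=\{J=\infty\}$. By \eqref{eq:key}, the function $a=1_D/(1+\sigma)$ then has $a\epsilon\in\Lambda^\perp$. If $a\epsilon=(A-\E[A\mid U])\epsilon$, then $\sigma>0$ forces $a=A-\E[A\mid U]$. So $\E[a\mid U]=0$, and $D$ is null. The first inclusion in Theorem \ref{thm:main} did not use $J$, so that inclusion is strict when $D$ is not null. \qed

\subsection{Differentiating Under the Integral Sign}

This subsection is not used above. When $\E[\epsilon^2]<\infty$, one may prefer to define regularity by \eqref{eq:qmd} together with a bound $\E_t[\epsilon^2]\le C^2$ for $t$ near zero. All the submodels used for Theorem \ref{thm:main} satisfy such a bound. (In Lemma \ref{lem:move}(a), the added mass contributes $O(\E|e_t|)$ to the second moment.) The theorem therefore holds under this definition too, once we check that it implies \eqref{eq:diff}.

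The argument is classical; see \cite{ih}. With $\Delta_t=\sqrt{p_t}-\sqrt{p_0}$,
\begin{align*}
\epsilon\,\frac{p_t-p_0}{t}-\epsilon sp_0
=\epsilon\,(\sqrt{p_t}+\sqrt{p_0})\Big(\frac{\Delta_t}{t}-\frac{s\sqrt{p_0}}{2}\Big)+\frac{\epsilon\,\Delta_t\,s\sqrt{p_0}}{2}.
\end{align*}
By Cauchy--Schwarz, the first term on the right tends to zero in $L^1(\mu)$. Splitting at $|\epsilon|=M$ bounds the $L^1(\mu)$ norm of the second by
\[
M\|\Delta_t\|_{L^2(\mu)}\,\E[s^2]^{1/2}+C\,\E[s^21_{\{|\epsilon|>M\}}]^{1/2},
\]
which vanishes as $t\to0$ and then $M\to\infty$. Integrating out $Y$ gives $p_t(x)\E_t[\epsilon\mid x]/t\to p_0(x)\E[\epsilon s\mid x]$ in $L^1$. Also $p_t(x)\to p_0(x)$ in $L^1$, and taking the ratio gives \eqref{eq:diff}.

\end{document}
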